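# Massively Parallel Approximate SimRanks and Log-Depth Lipschitz Averaging in $O(\log\log n)$ Deterministic Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

SimRank is defined by repeatedly averaging over neighbors. So are PageRank, value iteration and mean-aggregation graph neural networks. In the Massively Parallel Computation (MPC) model, running $\log n$ such steps one at a time costs $\Theta(\log n)$ rounds. The known space-efficient $\mathrm{poly}(\log\log n)$-round algorithms for SimRank and PageRank sample random walks. They are randomized, and they do not apply once a nonlinear map stands between two averages.

We show that neither randomness nor linearity is needed. Consider $T$ steps of weighted averaging with $L$-Lipschitz message and update maps, on a directed graph with $n$ nodes, $m$ edges and arbitrary degrees. Let $T$, $\log L$ and the state dimension be at most polylogarithmic, and fix $\alpha,\delta\in(0,1)$. We deterministically compute all states to inverse-polynomial error in $O(\log 2T+T\log(2L)/\log n)$ rounds, with $n^\alpha$ space per machine and $O(mn^\delta)$ total space. Under the one-cycle-versus-two-cycles conjecture for polynomial total space, this round bound is optimal when $T\le\log n$, $2\le L\le n$ and $\alpha<1/3$.

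For constant decay factors, we obtain deterministic $O(\log\log n)$-round algorithms for single-source SimRank, with any constant relative error plus inverse-polynomial absolute error. The same round bound holds, with inverse-polynomial error, for PageRank and for turn-based stochastic games with polylogarithmically many actions per state.

## 1 Introduction

Many quantities on graphs are defined by letting each object inherit an average of the values of its neighbors. SimRank, the similarity measure of Jeh and Widom [1], is a standard example. Let $\mathcal I(u)$ be the set of in-neighbors of $u$, and let $c\in(0,1)$ be a decay factor. Then $s(u,u)=1$, and for $u\ne v$,

$$s(u,v)=\frac{c}{|\mathcal I(u)||\mathcal I(v)|}\sum_{u'\in\mathcal I(u)}\sum_{v'\in\mathcal I(v)}s(u',v'),\tag{1}$$

with value zero if either set is empty. PageRank obeys a similar linear recursion. Other examples are nonlinear: value iteration takes a maximum between consecutive averages, and a graph neural network applies a learned map.

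### 1.1 Distributed Computation of Repeated Averages

We study these computations in the MPC model [3], with $S=n^\alpha$ words per machine. Let $P$ be the row-stochastic matrix of a weighted directed graph. An *averaging recurrence* starts from vectors $x_0(u)\in\mathbb R^d$ and sets

$$x_t(u)=\phi_{t,u}\Big(\sum_vP(u,v)\,\psi_{t,u,v}\big(x_{t-1}(u),x_{t-1}(v)\big)\Big),\qquad 1\le t\le T.\tag{2}$$

The update maps $\phi_{t,u}:\mathbb R^d\to\mathbb R^d$ and message maps $\psi_{t,u,v}:\mathbb R^{2d}\to\mathbb R^d$ are $L$-Lipschitz in the Euclidean norm, where $L\ge1$. They need not be linear, smooth or monotone.

Direct simulation takes $O(T)$ rounds, and a recursion with constant decay needs $T=\Theta(\log n)$ to reach inverse-polynomial error. Two approaches are known to do better without a large increase in total space.

The first samples random walks. Łącki, Mitrović, Onak and Sankowski [4] approximate directed PageRank in $\tilde O(\log^2\log n)$ rounds. Kapralov, Lattanzi, Nouri and Tardos [5] treat personalized PageRank on undirected graphs. Luo and Zhu [2], whose paper is our starting point, use the sampler of [4] to compute single-source SimRank with constant absolute error in $O(\log^2\log n)$ rounds. These methods need the answer to be an expectation over walks.

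The second is graph exponentiation [6, 7]. It permits arbitrary local maps, but gives no asymptotic gain when degrees are polynomial in $n$. Table 1 compares the two approaches with ours.

**Open Problem.** The result of [2] leads to the following question.

*Does the speed-up for SimRank depend on its random-walk interpretation, or can $O(\log n)$ steps of any Lipschitz averaging recurrence be evaluated accurately in $O(\log\log n)$ rounds, even deterministically?*

**Table 1.** Algorithms with $n^\alpha$ space per machine. Here $\epsilon\ge n^{-O(1)}$ is an absolute error and $\zeta$ a relative error. Decay factors and $\delta$ are constant, $m\ge n$, and $T,d$ are polylogarithmic.

| Algorithm | Problem | Rounds | Total space | Deterministic |
|---|---|---|---|---|
| [4] | Directed PageRank, error $\zeta$ | $\tilde O(\log^2\log n)$ | $\tilde O((m+n^{1+o(1)})/\zeta^2)$ | No |
| [5] | Undirected personalized PageRank, error $\epsilon$ | $O(\log\log n)$ | $\tilde O((m+\epsilon^{-2})n^\delta)$ | No |
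| [2] | SimRank, constant $\epsilon$ | $O(\log^2\log n)$ | $\tilde O(m+n^{1+o(1)})$ | No |
| [6, 7] | Local steps, maximum degree $\Delta$ | $O(\log 2T+\frac{T\log\Delta}{\log n})$ | $O(mn^\delta)$ | Yes |
| **Ours** | Recurrence (2), error $\epsilon$ | $O(\log 2T+\frac{T\log 2L}{\log n})$ | $O(mn^\delta)$ | Yes |
| **Ours** | SimRank, constant $\zeta$ plus $\epsilon$ | $O(\log\log n)$ | $O(mn^\delta)$ | Yes |

### 1.2 Our Main Results

We show that, for averaging, the Lipschitz constant can replace the maximum degree in the bound for graph exponentiation.

**Theorem 1.** *Fix $\alpha,\delta\in(0,1)$. Consider an averaging recurrence on $n$ nodes and $m$ edges, given as in Section 2.2, and an error $\epsilon\in(0,1)$. Suppose that $d\le n^{\alpha/2}$ and that $T$, $\log L$ and $\log(1/\epsilon)$ are at most polylogarithmic in $n$. A deterministic MPC algorithm computes every $x_t(u)$ within Euclidean distance $\epsilon$ in*

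$$O\Big(\log 2T+\frac{T\log 2L+\log(1/\epsilon)}{\log n}\Big)$$

*rounds, with $n^\alpha$ space per machine and $O(dmn^\delta)$ total space. The same bounds, with $L=d=1$, hold for computing all entries of $\mu P^t$, $t\le T$, to error $\epsilon$, for a given probability row vector $\mu$.*

Recursion (1) has $n^2$ variables. We approximate it by a nonlinear recurrence on the $n$ nodes, and obtain the following.

**Theorem 2.** *Fix $c,\alpha,\delta\in(0,1)$. Let $n^{-\alpha/5}\le\zeta\le1/4$ and $n^{-O(1)}\le\epsilon\le\zeta$. Given a directed graph and a source $u$, a deterministic MPC algorithm computes estimates with*

$$|\tilde s(u,v)-s(u,v)|\le\zeta\,s(u,v)+\epsilon\qquad\text{for every }v.$$

*It uses $O(\log\log(1/\epsilon))\le O(\log\log n)$ rounds, $n^\alpha$ space per machine and $O(\zeta^{-2}(m+n)n^\delta)$ total space.*

**Corollary 1.** *Fix $c,\alpha,\delta\in(0,1)$. Under the input conventions of Section 2.2, each of the following can be computed deterministically to any fixed inverse-polynomial error, in $O(\log\log n)$ rounds with $n^\alpha$ space per machine and $O(mn^\delta)$ total space:*

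1. *the PageRank vector $(1-c)\sum_{t\ge0}c^t\mu P^t$, for any personalization $\mu$;*
2. *the values of a Markov decision process or turn-based zero-sum stochastic game with discount $c$, rewards in $[0,1]$, $n$ states, $m$ possible transitions and polylogarithmically many actions per state;*
3. *the output of a graph neural network of the form (2) with $O(\log n)$ layers and polylogarithmic $d$ and $L$.*

To our knowledge, these are the first deterministic sublogarithmic-round algorithms for these problems on general graphs within this space. The general round bound is conditionally tight.

**Theorem 3.** *Assume the one-cycle-versus-two-cycles conjecture for polynomial total space. Fix $\alpha<1/3$ and computable integer functions $1\le T(n)\le\log n$ and $2\le L(n)\le n$. No MPC algorithm with $n^\alpha$ space per machine and polynomial total space evaluates all recurrences (2) with $d=1$ to error $1/3$, even with high probability, in $o(\log 2T+T\log L/\log n)$ rounds.*

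Our results have three limitations. The total space carries a factor $n^\delta$, which Section 6 reduces to $n^{o(1)}$ at a small cost in rounds. The applications assume constant decay, whereas [4] also handles decay close to one. The hidden constants are large.

**Earlier Ideas.** Our update rule (5) is dynamic average consensus [9], known in optimization as gradient tracking [10]. Multilevel Picard methods [11] likewise average successive corrections to a nonlinear iteration. Replacing nodes by expanders comes from the replacement product [12]. Allocating resources to nodes in proportion to their load appears in [13], and [4, 5] estimate such loads in phases. Our new ingredients are a pipelined schedule for tracking and a deterministic rewiring that lets each phase reuse the neighborhoods collected in the previous one.

## 2 Preliminaries

Logarithms are binary, $n$ is sufficiently large, and $[D]=\{1,\dots,D\}$. Table 2 lists the main notation.

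**Table 2.** Frequently used notation.

| Notation | Description |
|---|---|
| $T,L,d$ | Number of steps, Lipschitz constant, state dimension |
| $U$ | Set of units |
| $D=2^r$ | Number of ports per unit |
| $\pi,\gamma$ | Wiring of the ports and its order |
| $R=10r$ | Radius of the stored neighborhoods |
| $J,W$ | Exact average and one expander step within a unit |

### 2.1 Distributed Computation Model

A word has $O(\log n)$ bits. In one round, each machine computes locally and then sends and receives at most $S=n^\alpha$ words. Total space is the sum of the machine capacities.

**Primitives.** Sorting and prefix sums on polynomially many records take $O(1)$ deterministic rounds and linear total space [15, 16]. The same holds for their standard consequences: aggregating by key, copying records, and joining two lists on a key, with space linear in input plus output. Our records have at most $n^{3\alpha/4}$ words.

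**Parameters.** We assume $1/\log\log n\le\delta\le\alpha/4$. A larger constant $\delta$ can simply be decreased. Let $r=\Theta(\delta\log n)$ be an even integer and put $D=2^r$. All exponents in expressions $D^{O(1)}$ below are absolute constants, and we choose the constant in $r$ so that these expressions are at most $n^\delta$. Every polylogarithmic quantity is at most $D$.

**Hardness Assumption.** We use the one-cycle-versus-two-cycles conjecture in the following form (see [8]). With $\nu^{1-\Omega(1)}$ space per machine and polynomial total space, no $o(\log\nu)$-round algorithm distinguishes, with high probability, one cycle on $\nu$ nodes from two cycles on $\nu/2$ nodes each. Only the lower bounds use it.

### 2.2 Approximate Evaluation of Recurrences

Every node has an out-edge, possibly a loop, so $n\le m\le n^2$. Edges have positive integer weights of polylogarithmic length, and $P$ normalizes these weights in each row. Other numerical inputs are rationals of polylogarithmic length.

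The norms of $x_0(u)$, $\phi_{t,u}(0)$ and $\psi_{t,u,v}(0)$ are at most $n^{O(1)}$. Each initial vector and each map has a description of $d\cdot\mathrm{polylog}(n)$ words, and can be evaluated to any polylogarithmic number of bits in $d\cdot\mathrm{polylog}(n)$ space. We do not assume exact real arithmetic.

We use one fixed expander. Let $J$ be the $D\times D$ matrix with all entries $1/D$.

**Lemma 1.** *There is an explicit undirected $\Delta_0$-regular multigraph on $[D]$, with $\Delta_0=8^{17}$, whose normalized adjacency matrix $W$ satisfies $\|W-J\|\le1/8$. For every $Y\subseteq[D]$ and integer $j\ge0$, at least $\min\{4^j|Y|,D/2\}$ vertices lie within distance $j$ of $Y$.*

Proofs omitted from the main text are in Appendix B.

## 3 Warm-Up: An Algorithm for Small Degrees

Suppose that $\delta$ is constant and that all out-degrees are at most $\Delta$, where $2\le\Delta\le D$. Then $x_{t+j}(u)$ depends on $O(\Delta^j)$ states at time $t$. Take $j=\min\{T,\lfloor r/\log\Delta\rfloor\}$. Each node learns its $j$-hop neighborhood by repeated doubling, and afterwards the recurrence advances $j$ steps per $O(1)$ rounds. This is graph exponentiation, and it takes $O(\log 2T+T\log\Delta/\log n)$ rounds.

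The two obvious ways to force small degrees both lose this gain. Replacing each average by a binary tree multiplies $T$ by up to $\log n$. Replacing it by a random sample needs about $\epsilon^{-2}$ neighbors, which is polynomial at our accuracy.

## 4 Deterministic Algorithm for Arbitrary Degrees

Three difficulties remain. First, averaging $D$ values in a bounded-degree network takes $\Omega(\log D)$ steps. We overlap these delays by starting each average before its inputs have converged.

Second, an error is amplified if it occurs at a place that many others read. We therefore copy heavily read places. Deciding how many copies to make is itself a PageRank-like computation, which we carry out in $O(\log T)$ phases of increasing range.

Third, repeating graph exponentiation in each phase would cost $O(\log^2T)$ rounds. We connect the copies so that the new neighborhoods can be assembled from a few old ones.

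### 4.1 New Interpretation of Averaging

**(a) Units and ports.** We work with a set $U$ of *units*. Unit $u$ has $D$ *ports* $(u,p)$, $p\in[D]$, and each port has a *head* $h(u,p)\in U$. A *regular recurrence* has the form

$$y_t(u)=\frac1D\sum_{p\in[D]}g_{t,u,p}\big(y_{t-1}(h(u,p))\big).\tag{3}$$

Coefficients $\omega$ on the ports define a matrix

$$M_\omega(u,v)=\frac1D\sum_{p:\,h(u,p)=v}\omega(u,p).\tag{4}$$

We write $Q$ for the stochastic matrix obtained from $\omega\equiv1$.

**(b) Covers.** A *cover* replaces each unit by one or more copies, so that the head of port $p$ of any copy of $u$ is some copy of $h(u,p)$. Copies inherit maps, coefficients and initial states. By induction, every copy of $u$ has state $y_t(u)$. Also, summing a row vector over the copies of each unit commutes with multiplication by the respective matrices $M_\omega$. A cover of a cover is a cover.

**(c) Wirings.** A *wiring* assigns to each port $\xi$ a port $\pi(\xi)$ of the unit $h(\xi)$. It comes with an integer *order* $\gamma\in[r]$ such that each port has at most $2^\gamma$ preimages.

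**(d) Routes and the atlas.** Place the expander of Lemma 1 on the ports of each unit. A *route* is a sequence of moves of two kinds. A *local move* follows an expander edge and costs $1$. A *jump* goes from $\xi$ to $\pi(\xi)$ and costs $\gamma$. The distance from $\xi$ to $\eta$ is the least cost of a route from $\xi$ to $\eta$. The *atlas* lists all ordered pairs of ports at distance at most $R=10r$, with their distances.

**Lemma 2.** *At most $D^{O(1)}$ routes of cost at most $R$ start or end at any given port.*

### 4.2 Overview of Main Algorithmic Steps

> **Algorithm 1: Overall algorithm**
>
> **Input:** recurrence (2) and error $\epsilon$. **Output:** estimates of all $x_t(u)$.
>
> 1. Rewrite (2) as a regular recurrence (Section 5.1).
> 2. Build a cover with a wiring of order $\gamma=r$, and its atlas (Section 5.3).
> 3. While $\gamma\ge8$, for at most $\lceil\log T\rceil$ phases:
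>    - estimate the loads of the units (Section 5.3);
>    - build a cover with a wiring of order $\lceil\gamma/2\rceil+3$ (Section 5.4);
>    - derive its atlas from the previous one (Section 5.5).
> 4. Evaluate the recurrence on the last cover by tracking (Section 5.2).

Tracking is used both for the final evaluation and for the load estimates. With order $\gamma$ and constant $L$, it advances $O(\log n/\gamma)$ steps in $O(1/\delta)$ rounds. This is the range of load information needed to halve $\gamma$.

## 5 Detailed MPC Operations

### 5.1 Regularizing the Recurrence

Let $k=1+\lceil\log n/\log(D/2)\rceil=O(1/\delta)$. For each node $u$, build a tree with root $u$ whose leaves are the out-edges of $u$. All leaves have depth $k-1$, and each vertex has at most $D/2$ children. The tree vertices are the units, so there are at most $km$ of them. Grouping the sorted edge lists level by level takes $O(k)$ rounds.

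The *successors* of an inner vertex are its children, with probabilities proportional to the edge weight below them. A leaf $(u,v)$ has two successors, the roots $u$ and $v$, with probability $1/2$ each. They are counted separately even if $u=v$.

Give a successor of probability $\rho$ at least $\lceil\rho D/2\rceil$ ports, using all $D$ ports. This is possible because there are at most $D/2$ successors. If it receives $\ell$ ports, give each the coefficient $\omega=\rho D/\ell\le2$. A weighted average over successors is now a uniform average over ports, with coefficients $\omega$.

**Simulating One Step.** Let $\bar x_t(u)$ be the argument of $\phi_{t,u}$ in (2), with $\bar x_0=x_0$ and $\phi_{0,u}$ the identity. States are padded with zeros to dimension $2d$. Suppose that the roots hold $\bar x_{t-1}$.

- In one step, each leaf $(u,v)$ obtains $(x_{t-1}(u),x_{t-1}(v))$ as the mean of $(2\phi_{t-1,u}(\bar x_{t-1}(u)),0)$ and $(0,2\phi_{t-1,v}(\bar x_{t-1}(v)))$.
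- In the next step, the parents of leaves apply $\psi_{t,u,v}$ and take weighted averages.
- In $k-2$ further steps, weighted averaging brings $\bar x_t$ to the roots.

All other maps and initial states are zero. We obtain a regular recurrence with $kT$ steps and $4L$-Lipschitz maps.

**Row Vectors.** At each leaf $(u,v)$, set the coefficients of the first successor to zero and double those of the second. The resulting coefficients $\omega'$ lie in $[0,4]$. For $\mu$ supported on the roots, $\mu M_{\omega'}^{kt}=\mu P^t$.

### 5.2 Tracking the Averages

Fix a wiring of order $\gamma$. Let $z$ assign a vector to each port, and let $\|z\|$ be the Euclidean norm of all these vectors together. The matrices $J$ and $W$ act within each unit.

A map $F$ is *forward* if $F(z)(\xi)$ depends only on $z(\pi(\xi))$. It is *backward* if $F(z)(\xi)$ depends only on the values at $\pi^{-1}(\xi)$. We wish to compute

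$$z_t=JF_t(z_{t-1}),\qquad 1\le t\le\tau,$$

where the $F_t$ are all forward or all backward. We assume that they are $\Gamma$-Lipschitz and that $\|z_0\|,\|F_t(0)\|\le B$, with $\Gamma,B\ge1$. There are two uses.

**Case 1: Regular recurrences.** Put $F_t(z)(u,p)=g_{t,u,p}(z(\pi(u,p)))$ and $z_0(u,p)=y_0(u)$. Then $z_t(u,p)=y_t(u)$. Each port is read at most $2^\gamma$ times, so $\Gamma=4L2^{\gamma/2}$ suffices.

**Case 2: Row vectors.** Put $F_t(z)(\eta)=\sum_{\xi\in\pi^{-1}(\eta)}\omega(\xi)z(\xi)$, where $|\omega|\le4$, and $z_0(u,p)=\mu(u)$. Then $z_t(u,p)=(\mu M_\omega^t)(u)$. By Cauchy–Schwarz, $\Gamma=4\cdot2^{\gamma/2}$ suffices.

Let $K=\lceil\log(2B(3\Gamma)^\tau/\epsilon)\rceil$. Fix coordinatewise dyadic roundings $\tilde z_0$ and $\tilde F_t$, each with error at most $B2^{-K}$ in norm. Set $z_{0,j}=\tilde z_0$ for all $j$, and $z_{t,0}=f_{t,0}=0$ for $t\ge1$. For $1\le t\le\tau$ and $1\le j\le K$, define

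$$f_{t,j}=\tilde F_t(z_{t-1,j}),\qquad z_{t,j}=W\big(z_{t,j-1}+f_{t,j}-f_{t,j-1}\big).\tag{5}$$

**Lemma 3.** *For $0\le t\le\tau$ and $0\le j\le K$, we have $\|z_{t,j}-z_t\|\le2B(3\Gamma)^t2^{-j}$. In particular, $\|z_{t,K}-z_t\|\le\epsilon$.*

The second operation in (5) is performed exactly. Since $W$ has dyadic entries, numbers of $O(K+\log n)$ bits suffice.

**Lemma 4.** *Suppose that $|U|\le n^3$, that the atlas is available, and that $\tau$ and $K$ are polylogarithmic. In either case above, all $z_t$ can be computed to error $\epsilon$ in*

$$O\Big(1+\frac{\tau(\gamma+\log\Gamma)+\log(B/\epsilon)}{r}\Big)$$

*rounds and $d|U|D^{O(1)}$ total space.*

*Proof.* Give $z_{t,j}$ the time stamp $j+t(\gamma+1)$, and give $f_{t,j}$ that stamp minus one. In (5), a dependency across a jump lowers the stamp by $\gamma$. A dependency across a local move lowers it by $1$ or $2$. So each dependency lowers the stamp by at least its cost and by at most $r$.

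Suppose that every port stores its values with stamps at most $\theta$, along with its initial values, pointers and maps. Take a value at $\xi$ with stamp at most $\theta+9r$, and unfold (5) until stored values are reached. Along each chain the stamp falls by at most $10r=R$. Hence every port involved is within distance $R$ from $\xi$ in the forward case. In the backward case it is within distance $R$ to $\xi$, because local moves are reversible.

One join with the atlas brings the data of these ports to the machine holding $\xi$. By Lemma 2 this is $dD^{O(1)}$ words. The machine then computes the values at $\xi$ for the next $9r$ stamps. The largest stamp is $K+\tau(\gamma+1)$, which gives the round bound. Lemma 3 gives the accuracy. ∎

### 5.3 Estimating Loads

For $\lambda\ge2$, let $\tau=\lceil\log|U|/\log\lambda\rceil$ and define the row vector

$$b=\sum_{t=0}^{\tau}\lambda^{-t}\,\mathbf 1Q^t.$$

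A *$\lambda$-load* is an integer vector $\beta$ with $b\le\beta\le b+2$ entrywise. Estimates of all $\mathbf 1Q^t$ with entrywise error $1/4$ give an estimate $\tilde b$ with error at most $1/2$. Then $\lceil\tilde b+1/2\rceil$ is a $\lambda$-load.

**Lemma 5.** *Every $\lambda$-load satisfies $\beta\ge1$, $\sum_v\beta(v)\le4|U|$ and $\beta Q\le3\lambda\beta$.*

**The First Wiring in $O(1/\delta)$ Rounds.** Take the units of Section 5.1 and $\lambda=D/4$. Then $\tau=O(1/\delta)$, so we compute a $\lambda$-load by direct multiplication. Make $\beta(v)$ copies of each unit $v$.

There are $D(\beta Q)(v)\le3\lambda D\beta(v)$ ports that must point to a copy of $v$. Distribute them evenly, by sorting, among the $D\beta(v)$ ports of these copies. Each port has at most $3\lambda\le D$ preimages, so the wiring has order $r$.

A route of cost at most $R$ now contains at most ten jumps. Every machine can compute distances in the expander. Thus $O(1)$ joins produce the atlas.

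**Later Loads in $O(1/\delta)$ Rounds.** Given a wiring of order $\gamma\ge8$ and its atlas, take $\lambda=2^{\lceil\gamma/2\rceil}$. Then $\tau\gamma\le2\log|U|+\gamma=O(\log n)$. Case 2 of Lemma 4, with $\mu=\mathbf 1$ and $\omega\equiv1$, gives a $\lambda$-load in $O(1/\delta)$ rounds.

### 5.4 Rewiring the Ports

Keep this $\lambda$ and $\beta$, and put $C=2^\gamma$. The new units are

$$U'=\{(u,a):u\in U,\ 1\le a\le C\beta(u)\},\qquad |U'|\le2^{\gamma+2}|U|.\tag{6}$$

We call $a$ the *index* of the copy.

Consider an old port $\xi=(u,p)$ with head $v$. Divide its $C\beta(u)$ copies into consecutive batches of size $\beta(v)$, the last possibly smaller. Batch $q$ makes a *request* $(\xi,q)$ to $v$, where $1\le q\le\lceil C\beta(u)/\beta(v)\rceil$. At most $CD$ ports have head $v$, so the number of requests to $v$ is at most

$$\frac{CD(\beta Q)(v)}{\beta(v)}+CD\le4\lambda CD\le4D^3.\tag{7}$$

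**Lemma 6.** *Each request $(\xi,q)$ to $v$ can be assigned to a port of $v$ within $\lceil\log q\rceil$ local moves of $\pi(\xi)$, so that no port receives more than $8\lambda C$ requests.*

**Rewiring in $O(1)$ Rounds.** By (7), all requests to $v$ fit on one machine, which finds this assignment by bipartite matching. It then divides the requests at each port into $C$ bins of at most $8\lambda$ requests each.

Let $\xi=(u,p)$ have head $v$, and write the index of a copy of $u$ as

$$a=(q-1)\beta(v)+i,\qquad1\le i\le\beta(v).$$

If request $(\xi,q)$ lies in bin $\kappa\in[C]$ of port $(v,p')$, define

$$\pi'\big((u,a),p\big)=\big((v,a'),p'\big),\qquad a'=C(i-1)+\kappa.\tag{8}$$

Since $1\le a'\le C\beta(v)$, this defines a cover and a wiring of it.

A target port determines $v,p',i$ and $\kappa$. Each of its preimages is then determined by a request in that bin. So there are at most $8\lambda$ preimages, and the new wiring has order

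$$\gamma'=\lceil\gamma/2\rceil+3.$$

Moreover, $a\ge qi$ and $a'\le Ci$. Therefore

$$q\,a'\le C\,a.\tag{9}$$

Thus a pointer can move far from its old target only if the index drops substantially.

### 5.5 Transferring the Atlas

Every new route has a *shadow*, which is a route in the old wiring. A local move is shadowed by the same local move in the old unit. The jump (8) is shadowed by the old jump from $\xi$, followed by a shortest expander path from $\pi(\xi)$ to $(v,p')$. Call a new route *short* if its cost and the cost of its shadow are both at most $R$.

**Lemma 7.** *Every new route of cost at most $R$ is a concatenation of at most $9+2\log|U'|/R$ short routes.*

*Proof.* By Lemma 6 and (9), the shadow of a jump from index $a$ to index $a'$ costs at most

$$\gamma+\lceil\log q\rceil\le2\gamma+1+\log a-\log a'\le4\gamma'+\log a-\log a'.$$

Local moves preserve the index, so the logarithms telescope along a route. Indices lie between $1$ and $|U'|$. Hence the whole shadow costs at most $4R+\log|U'|$.

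By (7), $q\le4D^3$. The shadow of a single move therefore costs at most $4r+2\le R/2$. Cut the route greedily into maximal pieces with shadow cost at most $R$. Every piece except the last has shadow cost greater than $R/2$, which gives the bound. ∎

**The New Atlas in $O(1/\delta)$ Rounds.** Label each old port $\xi$ with $\pi(\xi)$, $\beta(h(\xi))$, and the ports and bins assigned to its requests. This label has $D^{O(1)}$ words, and by (8) it determines $\pi'$ on every copy of $\xi$.

Using the old atlas, send to each copy of $\xi$ the labels of all old ports within distance $R$ from $\xi$. The shadow of a short route stays among these ports. So each new port can list locally all short routes starting at it, including the empty one.

Join this list with itself repeatedly. After each join, discard pairs of total cost above $R$ and keep the least cost for each remaining pair. By Lemma 7, $O(1/\delta)$ joins give the new atlas. By Lemma 2, each join uses $|U'|D^{O(1)}$ space.

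## 6 Summary of the Results

**Space Complexity.** Let $\gamma_i$ be the order after $i$ phases. Since $\gamma'-7\le(\gamma-7)/2$, we have $\gamma_i\le7+r/2^i$. The first wiring has at most $4km$ units. By (6), every later wiring has at most

$$4km\cdot2^{2r+9\lceil\log T\rceil}\le mD^3\le n^3$$

units, because $k$ and $T$ are polylogarithmic. This justifies each use of Lemma 4. The total space is $dmD^{O(1)}\le dmn^\delta$. Each local task needs $dD^{O(1)}\le n^{3\alpha/4}$ words.

**Accuracy Analysis.** Regularization and covers preserve the recurrence exactly. Apply Case 1 of Lemma 4 to the last wiring, with $\tau=kT$, $B=n^{O(1)}$ and error $\epsilon/(2L)$. Read $\bar x_t(u)$ from any copy of root $u$, and evaluate $\phi_{t,u}$ with error $\epsilon/2$. This gives $x_t(u)$ within $\epsilon$.

For $\mu P^t$, place $\mu(u)$ on one copy of each root $u$ and zero elsewhere. Apply Case 2 with coefficients $\omega'$ and error $\epsilon/n^3$, and sum over the copies of each root.

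**Round Complexity.** The initial construction and each phase take $O(1/\delta)$ rounds. At the end, $\gamma\le7+r/T$. The final use of Lemma 4 therefore takes

$$O\Big(1+\frac{kT\log 2L+kr+\log(n/\epsilon)}{r}\Big)$$

rounds. Substituting $k=O(1/\delta)$ and $r=\Theta(\delta\log n)$ proves the following, which contains Theorem 1.

**Theorem 4.** *Let $1/\log\log n\le\delta\le\alpha/4$. Under the other hypotheses of Theorem 1, its outputs can be computed deterministically with $n^\alpha$ space per machine and $O(dmn^\delta)$ total space in*

$$O\Big(\frac{\log 2T}{\delta}+\frac{T\log 2L+\log(1/\epsilon)}{\delta^2\log n}\Big)$$

*rounds.*

For example, take $\delta=1/\log\log\log n$. Then PageRank, and SimRank with constant $\zeta$, need $(m+n)^{1+o(1)}$ total space and $O(\log\log n\cdot\log\log\log n)$ deterministic rounds. This is still below the randomized round bounds of [2, 4] for directed graphs.

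## Appendix A: Missing Complexity Analysis

We prove Theorem 3. Suppose that an algorithm as in the theorem takes $\rho\ge1$ rounds. Given a cycle instance on $\nu$ nodes, we build recurrences on $n=4\nu^3$ nodes, padding with isolated loops. The space per machine is $O(\nu^{3\alpha})$, which is strongly sublinear in $\nu$. All exact states will be integers, so rounding removes the error $1/3$.

### A.1 The Term $\log T$

This reduction is in the spirit of the random-walk lower bound of [4]. Orient each edge both ways. Let $f$ send a directed edge to the next one along its cycle, except that edges entering node $1$ are fixed. The graph is one cycle exactly when $f^j$, for any $j\ge\nu$, sends every directed edge to one of these fixed edges.

For any function $f$, the recurrence $x_t(e)=x_{t-1}(f(e))$, started from identifiers, computes $f^T$. If $T\ge2$, then $\lceil\log\nu/\log T\rceil$ successive calls solve the instance in $O(\rho\log n/\log T)$ rounds.

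### A.2 The Term $T\log L/\log n$

For each pair $(i,j)\in[\nu]^2$, build a tree with at most $L$ children per vertex and leaves $(i,l,j)$, $l\in[\nu]$, all at depth $k=\lceil\log\nu/\log L\rceil$. Grouping consecutive vertices level by level gives at most $4\nu$ vertices per tree.

Leaf $(i,l,j)$ takes the mean $y$ of roots $(i,l)$ and $(l,j)$ and applies $\max\{0,2y-1\}$. An inner vertex with $\ell$ children takes their mean $y$ and applies $\min\{1,\ell y\}$. These maps are $L$-Lipschitz, and on bits they compute AND and OR. So $k+1=O(\log n/\log L)$ steps square a Boolean matrix stored at the roots.

One call performs $\lfloor T/(k+1)\rfloor\le\log n$ squarings. This number is $\Omega(T\log L/\log n)$ once the latter exceeds a suitable constant. Leftover steps idle, using $\psi(x,x')=x$ and the identity update. Squaring the adjacency matrix, with loops added, $\lceil\log\nu\rceil$ times decides connectivity. The total is

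$$O\Big(\frac{\rho\log n}{T\log L/\log n}\Big)\text{ rounds}.$$

Now suppose that $\rho=o(\log 2T+T\log L/\log n)$. Since $\rho\ge1$, the larger of the two terms tends to infinity. For each $\nu$, use the reduction for that term. It takes $o(\log\nu)$ rounds and makes $O(\log n)$ calls, so it succeeds with high probability. This contradicts the conjecture. ∎

## Appendix B: Missing Proofs

### B.1 Proof of Lemma 1

The Margulis–Gabber–Galil graph on $\mathbb Z_{\sqrt D}^2$ is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [17, Section 8]. Take its 17th power and use $(5\sqrt2/8)^{17}<1/8$.

For nonempty $Y$, the vector $W\mathbf 1_Y$ has sum $|Y|$ and squared norm at most $|Y|^2/D+|Y|/64$. By Cauchy–Schwarz, its support has size at least

$$\frac{|Y|}{|Y|/D+1/64}.$$

This is at least $4|Y|$ if $|Y|\le D/8$, and at least $D/2$ otherwise. Induction on $j$ finishes the proof. ∎

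### B.2 Proof of Lemma 2

We show by induction that at most $(\Delta_0+3)^j$ routes of cost at most $j$ end at a given port. For $j=0$ there is only the empty route. For $j\ge1$, classifying routes by their last move gives the bound

$$1+\Delta_0(\Delta_0+3)^{j-1}+2^\gamma(\Delta_0+3)^{j-\gamma}\le(\Delta_0+3)^j.$$

For routes starting at a port, classify by the first move and replace $2^\gamma$ by $1$. Finally, $(\Delta_0+3)^{10r}=D^{O(1)}$. ∎

### B.3 Proof of Lemma 3

Put $H_t=B(3\Gamma)^t$. Induction gives

$$\|z_t\|\le\|F_t(z_{t-1})\|\le B+\Gamma H_{t-1}\le H_t.$$

We prove the lemma by induction on $t$. The case $t=0$ is the rounding guarantee. For $t\ge1$, let

$$E_j=\|f_{t,j}-F_t(z_{t-1})\|,\qquad V_j=\|(I-J)z_{t,j}\|.$$

We have $E_0\le H_t$. For $j\ge1$, the induction hypothesis gives

$$E_j\le\Gamma\cdot2H_{t-1}2^{-j}+B2^{-K}\le H_t2^{-j}.$$

Next, $(I-J)W=W-J=(W-J)(I-J)$. Applying this to (5) gives

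$$V_j\le\tfrac18\big(V_{j-1}+E_j+E_{j-1}\big).$$

Since $V_0=0$ and $(2+1+2)/8<1$, induction on $j$ yields $V_j\le H_t2^{-j}$.

Finally, $JW=J$, so applying $J$ to (5) and telescoping gives $Jz_{t,j}=Jf_{t,j}$. Hence

$$\|z_{t,j}-z_t\|\le\big\|J\big(f_{t,j}-F_t(z_{t-1})\big)\big\|+V_j\le2H_t2^{-j}.\qquad∎$$

### B.4 Proof of Lemma 5

The term $t=0$ gives $b\ge1$, so $1\le\beta\le3b$. Each $\mathbf 1Q^t$ is nonnegative with sum $|U|$. Thus $\sum_vb(v)\le2|U|$ and $\sum_v\beta(v)\le4|U|$. Since $\lambda^{\tau+1}\ge|U|$,

$$bQ=\lambda\big(b-\mathbf 1+\lambda^{-\tau-1}\mathbf 1Q^{\tau+1}\big)\le\lambda b.$$

Therefore $\beta Q\le3bQ\le3\lambda\beta$. ∎

### B.5 Proof of Lemma 6

Let $Z$ be a set of requests to $v$, and let $X$ be the set of ports allowed for at least one of them. By Hall's theorem, it suffices to show that $|Z|\le8\lambda C|X|$. If $|X|\ge D/2$, this follows from (7).

Otherwise, let $Y_j$ consist of the ports $\pi(\xi)$ with $(\xi,q)\in Z$ and $\lceil\log q\rceil=j$. The set $X$ contains every port within $j$ local moves of $Y_j$. So Lemma 1 gives $|Y_j|\le4^{-j}|X|$. Each port has at most $C$ preimages, and at most $2^j$ values of $q$ have $\lceil\log q\rceil=j$. Consequently,

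$$|Z|\le\sum_{j\ge0}C2^j|Y_j|\le2C|X|.\qquad∎$$

### B.6 Proof of Theorem 2

Let $P(v,w)=1/|\mathcal I(v)|$ for $w\in\mathcal I(v)$. Some rows may be zero. When applying Theorem 1, we direct these rows to an extra node that has a loop and always has state zero. We use $\delta/2$ in place of $\delta$ to absorb polylogarithmic factors.

Let $\mathbf S$ be the SimRank matrix, whose entries lie in $[0,1]$. Put $\sigma(v)=1-c(P\mathbf SP^\top)(v,v)\in[1-c,1]$. Then (1) reads $\mathbf S=cP\mathbf SP^\top+\operatorname{diag}(\sigma)$. Iterating gives the linearization of [14]:

$$\mathbf S=\sum_{t\ge0}c^tP^t\operatorname{diag}(\sigma)(P^\top)^t.\tag{10}$$

#### B.6.1 Computing the Diagonal

We approximate $\mathbf S$ by a Gram matrix. Low-rank approximations of SimRank are also studied in [19]. The nearly orthogonal vectors below are the polynomial construction of [18].

Let $\theta=(1-c)^2\zeta/3$ and $\ell=\lceil\log n\rceil$. Choose a prime $q\ge\ell/\theta$ with $q=O(\ell/\theta)$. The binary digits of node identifiers define distinct polynomials of degree less than $\ell$ over $\mathbb F_q$. Let $e_v\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of the polynomial of $v$. These are unit vectors, and $0\le\langle e_v,e_w\rangle\le\theta$ for $v\ne w$.

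Choose $T_0=O(\log(1/\zeta))$ with $c^{T_0}\le(1-c)\zeta/3$. Use $T_0+1$ blocks of $q^2$ coordinates, and write $e_v^{(t)}$ for $e_v$ placed in block $t$. Set $X_0(v)=e_v^{(0)}$ and

$$Y_t(v)=\sqrt c\sum_wP(v,w)X_{t-1}(w),\qquad X_t(v)=Y_t(v)+\sqrt{1-\min\{c,\|Y_t(v)\|^2\}}\;e_v^{(t)}.$$

This has the form (2), with $L=1+\sqrt{c/(1-c)}$ and $d=\zeta^{-2}\,\mathrm{polylog}(n)\le n^{\alpha/2}$.

By induction, $X_t(v)$ is a unit vector supported on blocks $0,\dots,t$, and $\|Y_t(v)\|^2\le c$. The Gram matrix $G_t$ of the vectors $X_t(v)$ therefore has unit diagonal, as does $\mathbf S$. Off the diagonal, $G_t$ differs from $cPG_{t-1}P^\top$ by at most $\theta$. In the entrywise maximum norm,

$$\|G_t-\mathbf S\|_{\max}\le c\|G_{t-1}-\mathbf S\|_{\max}+\theta,\qquad\text{so}\qquad\|G_t-\mathbf S\|_{\max}\le c^t+\frac{\theta}{1-c}.$$

The last block of $X_{T_0}(v)$ has squared norm $1-c(PG_{T_0-1}P^\top)(v,v)$. This is within $c^{T_0}+\theta/(1-c)\le2(1-c)\zeta/3$ of $\sigma(v)$.

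Apply Theorem 1 with error $(1-c)\zeta/9$. This changes the squared norm by at most $(1-c)\zeta/3$. We obtain $\tilde\sigma$ with

$$|\tilde\sigma(v)-\sigma(v)|\le(1-c)\zeta\le\zeta\sigma(v).$$

#### B.6.2 Computing the Scores

Choose $T=O(\log(1/\epsilon))$ with $c^T/(1-c)\le\epsilon/2$. Let $\mu_t$ be the row of $P^t$ belonging to the source $u$. By Theorem 1, compute estimates $\tilde\mu_t$ for $t<T$ with entrywise error $(1-c)\epsilon/8$. Then evaluate, to error $\epsilon/4$, the recurrence

$$x_0=0,\qquad x_t(v)=\tilde\sigma(v)\tilde\mu_{T-t}(v)+c\sum_wP(v,w)x_{t-1}(w).$$

Its exact result is $x_T=\sum_{t<T}c^tP^t\operatorname{diag}(\tilde\sigma)\tilde\mu_t^\top$.

Compare this with column $u$ of (10). Truncation contributes error at most $\epsilon/2$. All terms are nonnegative, so replacing $\sigma$ by $\tilde\sigma$ contributes at most $\zeta s(u,v)$. Since $\tilde\sigma\le2$, replacing $\mu_t$ by $\tilde\mu_t$ contributes at most $\epsilon/4$. The evaluation contributes the remaining $\epsilon/4$.

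We have used Theorem 1 three times. Each use has constant $L$, $O(\log(1/\epsilon))=O(\log n)$ steps, and error $\Omega(\epsilon)$. Each therefore takes $O(\log\log(1/\epsilon))$ rounds, within the stated space. ∎

### B.7 Proof of Corollary 1

Apply Theorem 1 with $\delta/2$, which absorbs the polylogarithmic dimension. Part 3 is then immediate. Part 1 follows by truncating the series after $O(\log n)$ terms.

For part 2, repeat actions if necessary so that each state has $A$ of them. Let $P_a(u,v)$ be the transition probabilities and $\mathrm{rew}(u,a)$ the rewards. Give edge $(u,v)$ the weight $\sum_a\lceil nP_a(u,v)\rceil$. The weights in each row sum to at most $2An$, so the normalized matrix satisfies $\sum_aP_a(u,v)\le2A\,P(u,v)$. Store the scalar state in the first of $A$ coordinates and set

$$\psi_{t,u,v}(x,x')=\Big(\frac{P_a(u,v)}{P(u,v)}\,x'\Big)_{a\in[A]},\qquad\phi_{t,u}(y)=\max_a\big(\mathrm{rew}(u,a)+c\,y_a\big),$$

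with a minimum at states of the minimizing player. These maps are $2A$-Lipschitz, and (2) is exactly value iteration.

The Bellman operator is a $c$-contraction in the maximum norm, and its fixed point is the value vector [20]. Starting from zero, the error after $T$ steps is at most $c^T/(1-c)$, so $T=O(\log n)$ suffices. Theorem 1 gives $O(\log\log n+\log A)=O(\log\log n)$ rounds. ∎
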